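# The χ² principle with k regularization parameters: a correction of about 3k degrees of freedom for an asymptotically unique root

Claude

*Autonomous unpublished manuscript*

**Abstract.** The χ² principle of Mead and Renaut obtains one Tikhonov parameter from an equation with at most one positive root. We study its extension to error covariances that depend linearly on $k$ unknown parameters, assuming Gaussian errors and a correctly specified covariance family. The natural system of χ² equations can then have spurious roots. We subtract $a$ degrees of freedom from each equation and determine, to within an additive constant, how large $a$ must be. If $a>3k$, then with high probability every root reproduces the data covariance with an error bound that is independent of the system matrix and the problem size. If also the prior mean is correct, the true parameter is positive definite and the information on a fixed number of parameters diverges, then with probability tending to one the root is unique and a damped Newton method finds it from any start. This root is asymptotically efficient and gives asymptotically exact error bars. If $0\le a<3k-7$, there are problems with diverging information in which a spurious root exists with probability tending to one. For scalar block weights the same failure occurs when $0\le a<k-3$.

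*Tikhonov regularization, χ² principle, multiple regularization parameters, restricted likelihood*

AMS classification scheme numbers: 65F22, 62F10, 62J10

## 1. Introduction

An ill-conditioned system $Ax\approx b$, $A\in\mathbb R^{m\times n}$, is commonly solved by weighted regularized least squares,

$$\hat x=\operatorname{argmin}\{\|Ax-b\|^2_{W_b}+\|D(x-x_0)\|^2_{W_x}\}.\tag{1}$$

Here $D\in\mathbb R^{p\times n}$ has full row rank and $\ker A\cap\ker D=\{0\}$. When the weights are the inverse covariances of centred Gaussian errors, the minimum $J$ in (1) is a χ² variable with $\tilde m=m-n+p$ degrees of freedom. Mead and Renaut [15] use the equation $J=\tilde m$ to find one scalar weight. The equation is monotone, so their Newton iteration cannot arrive at the wrong root. They leave open the treatment of more general covariances, and of an $x_0$ that is not the prior mean.

With $k$ unknowns one can split $J$ into $k$ parts and match each to its expectation. Monotonicity is then lost, and a computed root need not be meaningful. We show that the guarantee is recovered by lowering each expectation by a constant $a$, and we find the critical size of this constant. For Gaussian errors and linear covariance families that contain the truth, the results are as follows.

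1. If $a>3k$, all roots are accurate with high probability, for every $A$ and $D$. Accuracy refers to the data covariance and, when $W_b$ is known, to the fitted data. No identifiability is needed, and an incorrect $x_0$ adds only a multiple of the noncentrality parameter to the error (Theorem 3.1).
2. If also $x_0$ is correct, the true parameter is positive definite and the information on a fixed set of parameters diverges, the root is unique with probability tending to one. It is efficient, and the plug-in error bars for $\hat x$ are asymptotically exact (Theorem 3.2 and Corollary 3.1).
3. If $0\le a<3k-7$, both conclusions fail for a family with a matrix-valued parameter (Theorem 5.1). If $0\le a<k-3$, they fail already for scalar block weights (Theorem 5.2).

The critical correction over all such families thus lies between $3k-7$ and $3k$. The case $a=0$ is restricted maximum likelihood (REML), so the third statement also shows that REML can have spurious local maxima with probability tending to one in regular problems with three parameters.

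Section 2 sets up the equations and Section 3 proves the positive results. Other techniques are compared in Section 4. The counterexamples are in Section 5, conclusions in Section 6, and the Newton algorithm in the Appendix.

## 2. Theoretical Background

Let $\mathcal L$ be a $k$-dimensional space of symmetric $\nu\times\nu$ matrices that contains a positive definite matrix. For $\Theta\in\mathcal L$ we take

$$\Gamma(\Theta)=\operatorname{diag}(W_x^{-1},W_b^{-1})=\Gamma_0+\Gamma'[\Theta].$$

The known part $\Gamma_0$ is positive semidefinite, the linear map $\Gamma'$ preserves positive semidefiniteness, and $\Gamma(\Theta)\succ0$ whenever $\Theta\succ0$. Diagonal $\Theta$, with $\nu=k$, covers scalar weights for blocks of the data and of $Dx$. Nondiagonal $\Theta$ covers unknown correlations, such as the dense weights sought in [13].

Let the columns of $Q$ be an orthonormal basis of $(A\ker D)^\perp$, and put

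$$u=\begin{pmatrix}D(x-x_0)\\ b-Ax\end{pmatrix},\qquad G=Q^T[AD^+,\ I],\qquad r=Q^T(b-Ax_0)\in\mathbb R^{\tilde m}.$$

The map $x\mapsto u$ is a bijection onto $\{u:Gu=r\}$. Hence (1) minimizes $u^T\Gamma^{-1}u$ on this set, and

$$C(\Theta)=G\Gamma(\Theta)G^T,\qquad w=C^{-1}r,\qquad \hat u=\Gamma G^Tw,\qquad J=r^TC^{-1}r.$$

We assume throughout that, at the true $x$, the vector $u$ is Gaussian with covariance $\Gamma(\Theta_*)$, where $\Theta_*\succeq0$ lies in $\mathcal L$ and $C_*=C(\Theta_*)\succ0$. Then

$$z=C_*^{-1/2}r\sim N(\mu,I),\qquad \beta=\|\mu\|^2.$$

The noncentrality parameter $\beta$ of [18] vanishes if the noise is centred and $x_0$ is the prior mean.

### 2.1. Several variable case

Suppose first that $\Theta=\operatorname{diag}(\theta_j)$ and $C=\sum_j\theta_jC_j$. Then $J=\sum_j\theta_jw^TC_jw$. For $\Theta=\Theta_*$ and $\beta=0$, the $j$th term has mean $\theta_j\operatorname{tr}(C^{-1}C_j)$. We consider the equations

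$$\theta_j\,w^TC_jw=\theta_j\operatorname{tr}(C^{-1}C_j)-a,\qquad j=1,\dots,k.\tag{2}$$

For $a=0$ they add up to $J=\tilde m$. They are then the tuning conditions of Desroziers and Ivanov [6], and also the REML equations [3, 16]. A different multiple χ² test was proposed in [14].

Equations (2) express stationarity of

$$\ell_a(\Theta)=J(\Theta)+\log\det C(\Theta)-a\log\det\Theta,\qquad\Theta\succ0.\tag{3}$$

For general $\mathcal L$, a **root** is a stationary point of (3).

As in the scalar case, a finite root need not exist when the data call for no regularization. One then imposes a bracket $\Theta\preceq\Theta_{\max}$, where $\Theta_{\max}\in\mathcal L$ is positive definite and $\Theta_{\max}\succeq\Theta_*$. A **bracketed root** is a point satisfying the first order conditions for minimizing (3) in this bracket. Both kinds of root satisfy

$$\nabla\ell_a(\Theta)[\Theta-\Theta_*]\le0.\tag{4}$$

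### 2.2. Measuring the error

Write

$$K=C_*^{-1/2}C(\Theta)C_*^{-1/2},\qquad T=K^{-1},\qquad\Delta=T-I,\qquad\tau=\operatorname{tr}(\Theta^{-1}\Theta_*).$$

Let $\delta_i>-1$ be the eigenvalues of $\Delta$. Our error measure is

$$\mathcal E(\Theta)=d^2+\|\Delta z\|^2+a\tau,\qquad d^2=\sum_i\min\{\delta_i^2,1\}.$$

The three terms have the following meanings.

- The first compares $C(\Theta)$ with $C_*$, summed over all $\tilde m$ directions.
- The second equals $\|w(\Theta)-w(\Theta_*)\|^2_{C_*}$. If $W_b$ is known, then $b-A\hat x=W_b^{-1}Qw$, so this term bounds $\|A(\hat x(\Theta)-\hat x(\Theta_*))\|_{W_b}^2$.
- The third limits underestimation of the variances, since $\Theta_*\preceq\tau\Theta$.

The matrices $K-I$ lie in a linear space $\mathcal V$ of dimension at most $k$. Unmarked matrix norms are spectral norms.

**Lemma 2.1** *For every $\Theta\succ0$ we have $\|T\|\le\max\{1,\tau\}$ and*

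$$\nabla\ell_a(\Theta)[\Theta-\Theta_*]=\|\Delta z\|^2+z^T\Delta z-\operatorname{tr}\Delta+a(\tau-\nu).\tag{5}$$

**Proof.** Positivity of $\Gamma'$ gives $C_*\preceq\max\{1,\tau\}C(\Theta)$. In the direction $\Theta-\Theta_*$ the derivative of $K$ is $K-I$. The three terms of (3) therefore have derivatives $z^T(T^2-T)z$, $\operatorname{tr}(I-T)$ and $a(\tau-\nu)$. ■

For fixed $\Theta$ and $a=\beta=0$, the mean of (5) is $\|\Delta\|_F^2$. A spurious root can nevertheless arise when $T$ has a few huge eigenvalues whose eigenvectors are almost orthogonal to $z$. The term $a\tau$ has to pay for this event, uniformly in $\Theta$.

## 3. Roots of the Corrected Equations

We first count the matrices $T$ in a way that does not involve $\tilde m$. The proof uses a maximal volume basis, as in [1], and random hyperplanes, as in [17]. It also uses Warren's theorem [20]: $n_1\ge k$ real polynomials of degree at most $d_0$ in $k$ variables take at most $(4ed_0n_1/k)^k$ strict sign patterns.

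**Lemma 3.1** *Let $R\ge2$, and let $|\cdot|$ be a Euclidean norm on symmetric matrices with $|E|\le R\|E\|_F$. Let $\mathcal S$ be a set of matrices $T\succ0$ satisfying*

$$T^{-1}-I\in\mathcal V,\qquad\|T\|\le R,\qquad d^2\le R,\qquad|T-I|\le\varrho.$$

*For $0<\epsilon\le\varrho$, every $\epsilon$-separated subset of $\mathcal S$ has at most*

$$\big(c\,k^3R\,\Lambda^2\varrho/\epsilon\big)^k,\qquad\Lambda=\log\big(kR(2+\varrho)(2+1/\epsilon)\big),$$

*elements, where $c$ is an absolute constant.*

**Proof.** Take $n_0$ separated points $T_i=K_i^{-1}$. Among the matrices $K_i-I$ choose a basis $E_1,\dots,E_k$ of their span with maximal volume, padding with zeros if necessary. By Cramer's rule, $K_i-I=\sum_jy_jE_j$ with all $|y_j|\le1$. Call these coefficient vectors $y$ the sample points.

An eigenvalue $g$ of $E_j$ corresponds to $\delta=-g/(1+g)$. If $|g|>1/(2k)$ then $|\delta|\ge1/(3k)$, so there are at most $9k^2R$ such eigenvalues. The others satisfy $|g|\le2\min\{|\delta|,1\}$. Splitting each $E_j$ accordingly gives

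$$I+\sum_jy_jE_j=I+H(y)+VB(y)V^T.$$

Here $H$ and $B$ are linear in $y$, and $V$ is fixed with $n_2\le9k^3R$ columns. At the sample points, $\|H\|\le1/2$ and $\|H\|_F\le2k\sqrt R$.

Put $P=\sum_{l<l_0}(-H)^l$ and $\tilde K=P^{-1}+VBV^T$. At the sample points $P\succ0$ and $\|\tilde K-K_i\|_F\le12k\sqrt R\,2^{-l_0}$. Since $K_i\succeq I/R$, a choice $l_0\le c\Lambda$ ensures that $\tilde K\succeq I/(2R)$ and $|\tilde K^{-1}-T_i|\le\epsilon/4$ there. Moreover,

$$\tilde K^{-1}=P-PV(I+BV^TPV)^{-1}BV^TP.$$

Let $q(y)=\det(I+BV^TPV)=\det(P\tilde K)$, which is positive at the sample points. Then $q$ and the entries of $q\tilde K^{-1}$ are polynomials in $y$ of degree at most $d_0=l_0(n_2+1)\le ck^3R\Lambda$.

At the sample points, the vectors $(\tilde K^{-1}-I,\varrho)$ have length at most $\sqrt5\varrho$. They are $\epsilon/2$-separated and lie in a hyperplane at distance $\varrho$ from the origin. Their mutual angles are therefore at least $\epsilon/(10\varrho)$. A random hyperplane through the origin separates a given pair with probability at least $\epsilon/(32\varrho)$. Hence some

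$$n_1=k+\lceil64(\varrho/\epsilon)\log n_0\rceil$$

hyperplanes avoid all the vectors and separate every pair. After multiplication by $q$, each hyperplane gives a polynomial in $y$ of degree at most $d_0$. Warren's theorem yields

$$n_0^{1/k}\le c\,d_0(\varrho/\epsilon)\big(1+\log n_0^{1/k}\big),$$

and the bound follows. ■

The next lemma treats a single matrix. For a level $L$, let $s=(\log L)/(2L)$ and define

$$Y(T)=\tfrac14\|\Delta z\|^2+z^T\Delta z-\operatorname{tr}\Delta,\qquad\mathcal R(T)=\sum_i(1+\mu_i^2)\min\{\delta_i^2,1/s\},$$

where the $\mu_i$ are the coordinates of $\mu$ in an eigenbasis of $T$.

**Lemma 3.2** *If $L$ exceeds an absolute constant and $0\prec T\preceq LI$, then for $v\ge0$*

$$\mathbb P\{Y(T)\le\mathcal R(T)/24-2\beta-v\}\le e^{-s(v+\mathcal R(T)/24)}.$$

**Proof.** With $g_i=\delta_i+\delta_i^2/4\ge-3/4$,

$$-\log\mathbb Ee^{-sY}=\sum_i\Big(\tfrac12\log(1+2sg_i)-s\delta_i\Big)+\sum_i\frac{s\mu_i^2g_i}{1+2sg_i}.$$

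We claim that each term of the first sum is at least $\min\{s\delta^2,1\}/12$. There are three cases.

- If $s\delta^2\le1$, then $(2sg)^2\le s\delta^2(2\sqrt s+\frac12)^2\le s\delta^2/3$. The claim follows from $\log(1+y)\ge y-y^2$, valid for $y\ge-1/2$.
- If $s^{-1/2}<\delta\le1/(12s)$, the term is at least $\frac12\log\frac32-\frac1{12}>\frac1{12}$.
- If $1/(12s)\le\delta\le L$, the term exceeds the concave function $\frac12\log(s\delta^2/2)-s\delta$. Its endpoint values are $-\frac12\log(288s)-\frac1{12}$ and $\frac12\log(\frac14\log L)$. Both exceed $1/12$ for large $L$.

For the second sum, $g/(1+2sg)\ge-1$ when $\delta\le0$. When $\delta>0$, the inequality $g\ge\delta^2/4$ gives $g/(1+2sg)\ge\min\{\delta^2,1/s\}/6$. Altogether $\mathbb Ee^{-sY}\le e^{2s\beta-s\mathcal R/12}$, and Markov's inequality completes the proof. ■

We will also use a standard tail bound, which follows from [12, Lemma 1]. For $\zeta\sim N(0,I)$ and symmetric $E$,

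$$\mathbb P\{|\zeta^TE\zeta-\operatorname{tr}E|>4\|E\|_F\sqrt v+2\|E\|v\}\le4e^{-v}.\tag{6}$$

**Theorem 3.1** *Assume the Gaussian model of Section 2, and let $a\ge(3+\gamma)k$ with $0<\gamma\le1$. There is a constant $c$, depending only on $\gamma$, with the following property. For every $L\ge c(\nu+\beta/a)$, with probability at least $1-(2a)^{ck}L^{-\gamma a/20}$,*

$$\nabla\ell_a(\Theta)[\Theta-\Theta_*]\ge\frac{\gamma}{100}\,\mathcal E(\Theta)-2aL\qquad\text{for all }\Theta\succ0.\tag{7}$$

*In particular, every root and every bracketed root then satisfies $\mathcal E(\Theta)\le200aL/\gamma$.*

**Proof.** Put $\eta=\gamma/100$. Constants $c$ may change from line to line, and $L$ is large in terms of $\eta$. The main step is to show that, outside probability $(2a)^{ck}L^{-5\eta a}$, all $T=T(\Theta)$ with $\|T\|\le L$ satisfy

$$\tfrac12\|\Delta z\|^2+z^T\Delta z-\operatorname{tr}\Delta\ge\eta\mathcal R(T)-(1-2\eta)aL.\tag{8}$$

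*Nets.* Let $R_i=2^iaL$. Divide these matrices into shells: $\mathcal S_0$ is defined by $\mathcal R\le R_0$, and $\mathcal S_i$, $i\ge1$, by $R_i/2<\mathcal R\le R_i$. Fix a shell and write $R=R_i$. We use the norm

$$|E|^2=\|E\|_F^2+\|E\mu\|^2.$$

On the shell, $d^2\le R$ and $|\Delta|^2\le sL^2\mathcal R\le LR\log R$. Thus Lemma 3.1 applies with $\varrho^2=LR\log R$. Take $\epsilon=\sqrt L/(a\log^2R)$, and let $\mathcal N_l$ be a maximal $2^{-l}\epsilon$-separated subset of the shell. Then

$$\#\mathcal N_0\le(ca^4R^{3/2+\eta})^k,\qquad\log\#\mathcal N_l\le ck(l+\log R).\tag{9}$$

*Net points.* Apply Lemma 3.2 on $\mathcal N_0$ with $v=(1-5\eta)aL$. The total failure probability is at most

$$(2a)^{ck}\,2^{2ik}\,L^{(3/2+\eta)k-(1-5\eta)a/2},$$

with an additional factor $L^{-2^ia/96}$ when $i\ge1$. Because $k\le a/(3+\gamma)$, the displayed exponent of $L$ is at most $-9\eta a$. The additional factor is at most $2^{-3ik}$, so the probabilities are summable over $i$. Since $2\beta\le\eta aL$, we may assume that

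$$Y(T_0)\ge\mathcal R(T_0)/24-(1-4\eta)aL\qquad(T_0\in\mathcal N_0).\tag{10}$$

*Approximation.* Consider the seminorm

$$Z(E)=\|Ez\|+|z^TEz-\operatorname{tr}E-\mu^TE\mu|.$$

By (6) and the normal tail bound, $\mathbb P\{Z(E)>cv|E|\}\le e^{-v}$ for $v\ge1$. Apply this to all differences between $\mathcal N_l$ and $\mathcal N_{l-1}$, with $v=ca(l+\log R)$. By (9), the total failure probability is at most $R^{-a}$, which is again summable over shells.

For $T$ in the shell, let $T_l\in\mathcal N_l$ be nearest to $T$. Then $T_l\to T$ and $|T_l-T_{l-1}|\le3\cdot2^{-l}\epsilon$. Summing over $l$ shows that $E=T-T_0$ satisfies

$$Z(E)\le c\epsilon a\log R\le\eta\sqrt L,\qquad|\mu^TE\mu|\le\sqrt\beta\,\epsilon\le\eta L.$$

Since $\frac12\|\Delta z\|^2\ge\frac14\|(T_0-I)z\|^2-\frac12\|Ez\|^2$, the left side of (8) is at least $Y(T_0)-\eta aL$. In every shell we also have $\mathcal R(T_0)/24\ge\eta\mathcal R(T)-\eta aL$. With (10), this proves (8).

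*All levels.* Apply (8) at each level $L_j=(1+\eta)^jL$, $j\ge0$. The failure probabilities form a geometric series. Given $\Theta$, use the least $L_j\ge\tau$. Then $\|T\|\le L_j$ and $(1-2\eta)L_j\le(1-\eta)\tau+L$. Since $\mathcal R\ge d^2$, (5) is at least

$$\tfrac12\|\Delta z\|^2+\eta d^2+\eta a\tau-aL-a\nu.$$

This gives (7), and the last assertion follows from (4). ■

The constant 3 can be read from the proof. There are about $L^{3k/2}$ distinguishable matrices at level $L$, and each is dangerous with probability about $L^{-a/2}$.

For fixed $k$, $\nu$, $\beta$ and $a>3k$, the theorem bounds $\mathcal E$ at all roots in probability, uniformly in $A$, $D$, $m$, $n$ and $\Theta_*$. It is also useful for large $k$. Since $k\le\nu^2$, we may take $a=c_0k$ and $L=c_1(\nu+\beta/a)$ with suitable absolute constants. Every root then has $\mathcal E\le c(k\nu+\beta)$, with probability at least $1-e^{-a}$.

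On the event (7) a bracketed root always exists. Indeed, $\ell_a$ attains its minimum on the part of the bracket where $\tau\le300L/\gamma$. If equality held at the minimizer, a step toward $\Theta_*$ would decrease $\ell_a$, by (7). It would also decrease $\tau$, whose derivative is at most $\tau-\tau^2/\nu<0$. The extra constraint is therefore inactive.

### 3.1. Uniqueness of the root

Now let $\Theta_*\succ0$ and $\beta=0$. For $h\in\mathcal L$ define

$$H=C_*^{-1/2}G\Gamma'[h]G^TC_*^{-1/2},\qquad|h|_*=\|\Theta_*^{-1/2}h\Theta_*^{-1/2}\|,\qquad N=\min_{h\ne0}\frac{\|H\|_F^2}{|h|_*^2}.$$

The Fisher information in the direction $h$ is $\|H\|_F^2/2$, so $N$ measures the information on relative changes of $\Theta$. Positivity of $\Gamma'$ gives

$$\|H\|\le|h|_*\le N^{-1/2}\|H\|_F.\tag{11}$$

The condition $N\to\infty$ is necessary for locally uniform consistency in relative error. If $N$ stays bounded, then for a minimizing $h$ with $|h|_*=1/2$, the laws at $\Theta_*$ and $\Theta_*+h$ have bounded Kullback–Leibler divergence.

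**Theorem 3.2** *In the setting of Theorem 3.1, let $\Theta_*\succ0$ and $\beta=0$. There is a constant $c$, depending only on $\gamma$, such that if $N\ge ca\nu$, then with probability at least*

$$1-(2a)^{ck}\big(N/(ca)\big)^{-\gamma a/20}-e^{-N/c}$$

*the function $\ell_a$ has compact sublevel sets and exactly one root $\hat\Theta$. Its Hessian at $\hat\Theta$ is positive definite.*

*If $k$, $\nu$ and $a$ are fixed and $N\to\infty$, then $K(\hat\Theta)-I$ converges in law to $N(0,2I_k)$, in orthonormal coordinates of $\mathcal V$. This is the inverse Fisher information.*

**Proof.** Fix a sufficiently small absolute constant $\xi>0$, and let

$$\mathcal B=\{\Theta:\|K-I\|_F\le\xi\sqrt N\}.$$

By (11), $|\Theta-\Theta_*|_*\le\xi$ and $\|K-I\|\le\xi$ on this convex set.

*Inside $\mathcal B$.* If $H\in\mathcal V$ has $\|H\|_F=1$, then $\|H^2\|_F\le N^{-1/2}$ and $\|H^2\|\le N^{-1}$. Apply (6) to $H^2$ on a $1/4$-net of the unit sphere of $\mathcal V$. Outside probability $4\cdot9^ke^{-\xi^2N/c}$, we obtain

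$$(1-\xi)\|H\|_F\le\|Hz\|\le(1+\xi)\|H\|_F\qquad(H\in\mathcal V).$$

On $\mathcal B$ it follows that $\|HTz-Hz\|=\|HT(K-I)z\|\le2\xi\|H\|_F$. Hence

$$\begin{aligned}\nabla^2\ell_a[h,h]&=2\|T^{1/2}HTz\|^2-\|T^{1/2}HT^{1/2}\|_F^2+a\|\Theta^{-1/2}h\Theta^{-1/2}\|_F^2\\&=\big(1+O(\xi+a\nu/N)\big)\|H\|_F^2.\end{aligned}\tag{12}$$

So $\ell_a$ is strongly convex on $\mathcal B$.

*Outside $\mathcal B$.* Suppose $y=\|K-I\|_F\ge\xi\sqrt N$. Each eigenvalue $g$ of $K-I$ has $|g|\le y/\sqrt N$, and the corresponding $\delta$ has $\min\{|\delta|,1\}\ge|g|/(1+|g|)$. Therefore

$$d\ge\frac{y}{1+y/\sqrt N}\ge\frac{\xi\sqrt N}2.$$

Theorem 3.1 with $L=\gamma\xi^2N/(1200a)$ now gives

$$\nabla\ell_a(\Theta)[\Theta-\Theta_*]\ge aL+\gamma a\tau/100>0.\tag{13}$$

Thus no root lies outside $\mathcal B$, and the minimizer over $\mathcal B$ is interior. It is the unique root.

*Sublevel sets.* The segment from $\Theta_*$ to a point $\Theta\notin\mathcal B$ leaves $\mathcal B$ at the fraction $t_0=\xi\sqrt N/y$ of its length. Let $\sigma$ be the least eigenvalue of $\Theta_*^{-1}\Theta$. Integrating (13) along the segment gives

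$$\ell_a(\Theta)-\min_{\mathcal B}\ell_a\ge aL\log\frac1{t_0}+\frac{\gamma a}{100}\int_{t_0}^1\frac{dt}{1-t+\sigma}.$$

This diverges as $y\to\infty$. It also diverges as $\sigma\to0$, because then $t_0\le2\xi$. The sublevel sets are therefore compact.

*Limit law.* Let $\Xi$ be the orthogonal projection of $zz^T-I$ onto $\mathcal V$. Then

$$\nabla\ell_a(\Theta_*)[h]=-\langle\Xi,H\rangle+O(a\nu N^{-1/2})\|H\|_F.$$

By (12), with probability tending to one,

$$\|K(\hat\Theta)-I-\Xi\|_F\le c\xi\|\Xi\|_F+o(1).$$

The constant $\xi$ can be taken arbitrarily small. Finally, $\langle\Xi,H\rangle=z^THz-\operatorname{tr}H$ has variance $2\|H\|_F^2$, and it is asymptotically normal by (11) and Lyapunov's theorem. ■

The argument inside $\mathcal B$ does not use $a>3k$. When $N\to\infty$ it produces a consistent root for every fixed $a\ge0$. The correction serves to exclude all other roots.

### 3.2. Error bars

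The posterior covariance used in [15] is $\tilde C_x(\Theta)=(A^TW_bA+D^TW_xD)^{-1}$.

**Corollary 3.1** *Let $k$, $\nu$ and $a>3k$ be fixed. Suppose that $u$ has mean zero, $\Theta_*\succ0$ and $N\to\infty$. Then, for any deterministic nonzero vectors $f$,*

$$\frac{f^T(\hat x(\hat\Theta)-x)}{\big(f^T\tilde C_x(\hat\Theta)f\big)^{1/2}}\longrightarrow N(0,1)\quad\text{in law}.$$

**Proof.** With $\Theta_*$ in place of $\hat\Theta$, the ratio is exactly standard normal. Theorem 3.2 gives $|h|_*=O_P(N^{-1/2})$ for $h=\hat\Theta-\Theta_*$, so the quotient of the two denominators tends to one. It remains to compare the numerators.

There is a vector $e$, independent of $\Theta$, with $f^T(\hat x-x)=e^T(\hat u-u)$. Write $\Gamma_*=\Gamma(\Theta_*)$ and put

$$\Pi=I-\Gamma_*G^TC_*^{-1}G,\qquad v=\Gamma_*^{1/2}\Pi^Te,\qquad U=\Gamma_*^{1/2}G^TC_*^{-1/2}.$$

Then $\|v\|^2=f^T\tilde C_x(\Theta_*)f$, $U^TU=I$ and $\Pi\Gamma_*G^T=0$. Since $\hat u(\hat\Theta)-\hat u(\Theta_*)=\Pi\hat u(\hat\Theta)$, the numerators differ by

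$$v^T\Gamma_*^{-1/2}\Gamma'[h]\Gamma_*^{-1/2}U(z+\Delta z).$$

The matrix between $v^T$ and $U$ has norm at most $N^{-1/2}\|H\|_F$. Theorem 3.1 gives $\|\Delta z\|=O_P(1)$. For the term in $z$, expand $H$ in a fixed orthonormal basis of $\mathcal V$. Each basis element contributes a normal variable of variance at most $\|v\|^2/N$, multiplied by an $O_P(1)$ coefficient. The difference is thus $O_P(\|v\|/\sqrt N)$. ■

## 4. Other Parameter Estimation Techniques

For one Tikhonov parameter, risk-based tuning has dimension-free guarantees through the theory of ordered smoothers; see [2] and its references. Discrepancy and balancing principles for several parameters are analysed in [10], in a deterministic setting.

The closest results concern Gaussian likelihoods with linear covariance structure.

- Jiang [11] proves that the REML equations have a consistent sequence of roots.
- Ekvall and Bottai [8] obtain uniform normality of the score from the ratio of spectral to Frobenius norms that appears in (11). Under that condition, Shedden and Ekvall [19] prove local existence and uniqueness of a root of the nuisance score. Our argument inside $\mathcal B$ is of this local kind.
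- Dicker and Erdogdu [7] give finite sample bounds for the global maximizer with two variance components. Their constants depend on the spectrum of the design.
- Zwiernik, Uhler and Richards [21] find a region of concavity that contains the global maximizer with high probability. They need more independent data vectors than the dimension, whereas only one is available here.
- Gross, Drton and Petrović [9] exhibit particular data sets with a multimodal restricted likelihood.

The penalty in (3) is not new. Chung et al. [4, 5] use it, with a small $a$, to keep estimates away from the boundary. To our knowledge, its effect on the whole set of roots, and the threshold for that effect, have not been established before.

## 5. Examples with Spurious Roots

Both constructions use the following limit. Suppose that a positive definite matrix has the form

$$\begin{pmatrix}X&*\\ *&\Omega+*\end{pmatrix},\qquad X\to X_0\succ0,\qquad\Omega\succ0,\quad\Omega^{-1}\to0,$$

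with the starred blocks bounded. By Schur complements, its log determinant is $\log\det\Omega+\log\det X_0+o(1)$, and its inverse tends to $\operatorname{diag}(X_0^{-1},0)$.

Each example has a size $M$ and a scale $S$. As $S\to\infty$, the function $\ell_a$ minus a constant converges locally uniformly, in rescaled coordinates, to a function $f$. We find a compact box on whose boundary $f$ strictly exceeds its minimum over the box. Then $\ell_a$ has a local minimizer in the box for all large $S$. Choosing $S=S(M)$ large enough changes the probability of this event by $o(1)$. Constants in this section may depend on $k$ and $a$.

### 5.1. Correlated model errors

**Theorem 5.1** *Let $k\ge3$ and $0\le a<3k-7$. There is a sequence of problems, with a fixed $k$-dimensional $\mathcal L$, in which $D=I$, $\beta=0$, $\Theta_*=I$, $m\to\infty$ and $N\ge m/c$. With probability tending to one, $\ell_a$ has a local minimizer with $d^2\ge m/c$.*

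By the remark after Theorem 3.2 a consistent root also exists, so the root is not unique.

**Proof.** Put $g=k-2$ and $q=3g-1$, so that $q>a$ and $q>g$. Let $\mathcal L$ consist of the symmetric matrices of order $g+1$ whose trailing $g\times g$ block is a multiple of the identity. Its positive definite elements are parametrized by $s,\sigma>0$ and $\psi\in\mathbb R^g$ through

$$y^T\Theta y=\sigma(y^0)^2+s\sum_{j=1}^g(y^j-\psi_jy^0)^2,\qquad\det\Theta=\sigma s^g.$$

Note that $s$ is a linear function of $\Theta$. The vector $x$ consists of independent $N(0,\Theta_*)$ blocks, observed in two ways.

*The design.* First, $M$ blocks are observed directly, with white noise of variance $s/S$.

Second, there are $q$ independent copies of the following experiment. It uses blocks $x_\iota$ indexed by $0$ and the pairs $(j,l)$, $1\le j\le g$, $1\le l\le M$. We identify $(j,0)$ with $0$. Consider the arrays $(y_\iota)$, $y_\iota\in\mathbb R^{g+1}$, that satisfy

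$$y^0_{j,1}=y^j_0,\qquad y^0_{j,l+1}=2y^j_{j,l}-y^0_{j,l-1}\quad(1\le l<M).$$

Their free coordinates are $y_0^0$ and all $y_\iota^i$ with $i\ge1$. Let $A_1^T$ map the free coordinates to the array. We observe $A_1(x_\iota)$ with white noise of variance $s/S^2$.

We have $m\asymp M$. The direct observations alone give $N\ge M/4$ for large $S$.

*The limit.* Put $s=S\phi$, $\rho=1+\|\psi\|^2$ and $\sigma=\rho\omega$. Restrict to $|\psi_j|\le1/2$, and write $\psi_j=\cos\vartheta_j$.

Replacing each $y^i_\iota$ by $y^i_\iota-\psi_iy^0_\iota$, $i\ge1$, is a unit triangular change of the free coordinates. When these new coordinates vanish and $y_0^0=1$, the Chebyshev recurrence gives $y_\iota=t_\iota(1,\psi)$, where

$$t_0=1,\qquad t_{j,l}=\cos l\vartheta_j,\qquad\|t\|^2\asymp M.$$

For each copy define the standard normal variable

$$\frac1{\sqrt\rho\,\|t\|}\sum_\iota t_\iota\,(1,\psi)^Tx_\iota,$$

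and collect these $q$ variables in $F(\psi)\in\mathbb R^q$. The block limit above gives

$$\begin{aligned}f={}&(q-a)\log\omega+\frac{\|F(\psi)\|^2}{\omega}+\kappa\log\phi+M\log(\omega+\phi)+\frac{MY(\psi)}{\omega+\phi}\\&+(M+q-a)\log\rho+q\log\|t\|^2.\end{aligned}\tag{14}$$

Here $\kappa=qg(1+gM)+gM-ag$. The quantity $Y(\psi)$ is the Rayleigh quotient, at $(1,\psi)$, of the sample second moment matrix of the $M$ directly observed blocks. With probability tending to one, that matrix has its spectrum in $[1/2,2]$.

*Correlations of $F$.* Let $\varrho(\psi,\psi')$ be the correlation of one coordinate of $F$. Its modulus is at most that of the cosine between $t(\psi)$ and $t(\psi')$. Since $\vartheta_j,\vartheta'_j\in[\pi/3,2\pi/3]$,

$$\sum_{l\le M}\cos l\vartheta_j\cos l\vartheta_j'=\tfrac12\sum_{l\le M}\cos l(\vartheta_j-\vartheta_j')+O(1).\tag{15}$$

Thus $\varrho=o(1)$ if $|\psi_j-\psi_j'|\ge M^{-1/2}$ for every $j$. We also have

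$$1-\varrho^2\ge c^{-1}\min\{1,M\|\psi-\psi'\|_\infty\}^2.\tag{16}$$

To see this, choose $j$ with the largest difference and project the $j$th block of $t(\psi')$ off that of $t(\psi)$. When $M|\vartheta_j-\vartheta_j'|$ is bounded below, (16) follows from (15). When it is small, use Taylor's formula. The derivative $(-l\sin l\vartheta_j)_l$ has norm of order $M^{3/2}$, its inner product with $(\cos l\vartheta_j)_l$ is $O(M)$, and the second derivative has norm $O(M^{5/2})$.

*An isolated small value of $F$.* Let $\epsilon=M^{-1/2}/\log M$. Let $X$ count the points of $(\epsilon/M)\mathbb Z^g\cap[-1/4,1/4]^g$ at which $\|F\|\le\epsilon$. Each point has probability $\pi_0\asymp\epsilon^q$, so

$$\mathbb EX\asymp M^g\epsilon^{q-g}=M^{1/2}(\log M)^{1-2g}\to\infty.$$

Bounding the conditional Gaussian density by its maximum gives

$$\mathbb P\{\|F(\psi')\|\le y\mid F(\psi)\}\le(1+o(1))\,\pi_0(y/\epsilon)^q(1-\varrho^2)^{-q/2}.\tag{17}$$

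By (16) and (17), pairs at distance at most $1/M$ contribute $O(\mathbb EX)$ to $\mathbb EX^2$, because $\sum_{i\in\mathbb Z^g\setminus0}\|i\|^{-q}<\infty$. Every other pair contributes $O(\pi_0^2)$, and all but a vanishing fraction contribute at most $(1+o(1))\pi_0^2$. Hence $X/\mathbb EX\to1$ in probability.

The Lipschitz constant of $F$ is at most $cM\|x\|$, which is $O(M^{3/2})$ with probability tending to one. Around each counted point take the cube of radius $1/M$. Cover its boundary by an $\epsilon M^{-3/2}$-net, which needs $O(\epsilon^{-2(g-1)})$ points. By (16) and (17), the conditional probability that $\|F\|\le2\epsilon\log M$ somewhere on this net is

$$O\big(\epsilon^{-2(g-1)}(\epsilon\log M)^q\big)=o(1).$$

By Markov's inequality, only $o_P(\mathbb EX)$ counted points are affected. With probability tending to one there is therefore a point $\psi_0$ with $\|F(\psi_0)\|\le\epsilon$ and with $\|F\|\ge\epsilon\log M$ on the boundary of its cube. Moreover, $F$ almost surely has no zero, since it is a smooth field with nondegenerate marginals and $q>g$.

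*The local minimizer.* Put $\phi_0=MY(\psi_0)/(\kappa+M)\asymp1$, and consider the box

$$\|\psi-\psi_0\|_\infty\le1/M,\qquad|\log(\phi/\phi_0)|\le1,\qquad\omega_-\le\omega\le1/M.$$

On this box, up to a constant, (14) becomes

$$f=(q-a)\log\omega+\frac{\|F(\psi)\|^2}{\omega}+(\kappa+M)\Big(\log\frac\phi{\phi_0}+\frac{\phi_0}\phi\Big)+O(1).$$

On either $\phi$ face, moving to $\phi_0$ lowers $f$ by at least $(\kappa+M)/e-O(1)$. For the other faces, compare with the point $(\psi,\phi,\omega)=(\psi_0,\phi_0,\epsilon^2)$. On the $\psi$ faces and on the face $\omega=1/M$, the value of $f$ is larger by at least $2(q-a)\log\log M-O(1)$. On the face $\omega=\omega_-$ it is larger if $\omega_-$ is small enough, because $F$ has no zero.

The minimum is therefore interior. At the resulting root, each directly observed block has $g$ eigenvalues of $T$ that tend to zero as $S\to\infty$. Hence $d^2\ge M/2$. ■

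### 5.2. Scalar block weights

**Theorem 5.2** *If $k\ge4$ and $0\le a<k-3$, the conclusion of Theorem 5.1 holds with diagonal $\Theta$. One parameter is the variance of white noise, and the others are the prior variances of $k-1$ blocks of $x$.*

**Proof.** Put $g=k-1$ and $q=k-3>a$. Split the data into $g+1$ blocks of length $M$, numbered from 0, and let $\Pi_j$ project onto block $j$. Take independent standard normal vectors $v_{ji}$ in block 0, and let

$$C=\theta_0I+\sum_{j=1}^g\theta_j\Big(\Pi_j+\sum_{i=1}^MS^{-i}v_{ji}v_{ji}^T\Big).$$

Each bracket has the form $A_jA_j^T$, which defines $A$. By Fubini's theorem, the $v_{ji}$ can be fixed at the end of the argument. As $S\to\infty$ we have $N\ge M/c$, and block 0 of the data tends to a standard normal vector $\zeta$.

Consider positive integer vectors $\alpha$ with $\sum_j\alpha_j=M-q$ whose first $g-1$ entries are multiples of $\lceil\log M\rceil$. Let $X$ count those $\alpha$ for which $\zeta$ lies within $\epsilon=1/(M\log M)$ of $\operatorname{span}\{v_{ji}:i\le\alpha_j\}$. Each has probability $\pi_0\asymp\epsilon^q$. Hence

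$$\mathbb EX\asymp(M/\log M)^{q+1}\epsilon^q\to\infty.$$

For two different $\alpha$, the common vectors span a space of codimension $n_1\ge\log M$. The distance of $\zeta$ from this space has the law $\chi_{n_1}$. Conditionally on $\zeta$ and the common vectors, the two spans are independent and uniformly distributed in the quotient. By the beta law of a random projection, each event has conditional probability at most

$$(1+o(1))\,\pi_0\,\chi_{n_1}^{-q}/\mathbb E\chi_{n_1}^{-q}.$$

Since $\mathbb E\chi_{n_1}^{-2q}/(\mathbb E\chi_{n_1}^{-q})^2\to1$, it follows that $X/\mathbb EX\to1$ in probability.

Given $\alpha$, project onto the orthogonal complement of $\{v_{ji}:i<\alpha_j\}$ in block 0, which has dimension $q+g$. Let $U$ contain the projections of the vectors $v_{j\alpha_j}$. Write the projection of $\zeta$ as $Uy+e$ with $U^Te=0$. The pair $(U^TU,y)$ is independent of $\|e\|$, and its law does not depend on $M$ or $\alpha$. Put $B=(\log M)^{1/4}$. By Markov's inequality, with probability tending to one some $\alpha$ has

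$$0<\|e\|\le\epsilon,\qquad\|(U^TU)^{-1}\|\le B,\qquad\min_j|y_j|\ge1/B.$$

Put $\theta_j=S^{\alpha_j}\phi_j$ for $j\ge1$, and let $\kappa_j=M+\alpha_j-a$ and $\Psi=\operatorname{diag}(\phi_j)+\theta_0(U^TU)^{-1}$. The limit function is

$$f=(q-a)\log\theta_0+\frac{\|e\|^2}{\theta_0}+\sum_j(\kappa_j-1)\log\phi_j+\log\det\Psi+y^T\Psi^{-1}y.$$

Take the box in which each variable is within a factor $\exp(1)$ of the point

$$\theta_0=\|e\|^2/(q-a),\qquad\phi_j=y_j^2/\kappa_j.$$

There, replacing $\Psi$ by $\operatorname{diag}(\phi_j)$ changes $f$ by $O(\epsilon^2B^3M^2)=o(1)$. The resulting separable function is minimized at the centre of the box, and exceeds this minimum by a positive constant on the boundary. So $f$ has an interior minimum.

At the corresponding root, all eigenvalues of $T$ on blocks $1,\dots,g$ tend to zero as $S\to\infty$. Hence $d^2\ge gM/2$. ■

## 6. Conclusions

For Gaussian errors with a correctly specified linear covariance structure, the reliability of the scalar χ² principle extends to $k$ parameters once each equation gives up more than $3k$ degrees of freedom. All roots are then accurate in the sense of Section 2.2, with high probability and for every system matrix. With a correct prior mean, a positive definite true parameter and diverging information, the root is asymptotically unique and efficient. The value $3k$ cannot be lowered by more than 7.

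Several limitations remain. For scalar block weights, we have located the threshold only between $k-3$ and $3k$. The counterexamples are severely ill-conditioned, and a smaller correction may be enough for milder problems. The constants in Theorem 3.1 are large, so its content is uniformity rather than a numerical bound, and we report no numerical experiments. We do not claim that its dependence on $k$ and $\nu$ is the best possible among all estimators. Non-Gaussian errors and nonlinear forward maps are not covered.

## Appendix

Let $h_1,\dots,h_k$ be a basis of $\mathcal L$, and put $C_i=G\Gamma'[h_i]G^T$. The gradient and Hessian of $\ell_a$ are

$$\begin{aligned}g_i&=\operatorname{tr}(C^{-1}C_i)-w^TC_iw-a\operatorname{tr}(\Theta^{-1}h_i),\\\mathcal H_{ij}&=2w^TC_iC^{-1}C_jw-\operatorname{tr}(C^{-1}C_iC^{-1}C_j)+a\operatorname{tr}(\Theta^{-1}h_i\Theta^{-1}h_j).\end{aligned}$$

**Algorithm 1 (Find the root of the corrected equations)** *Start from any $\Theta\succ0$. While $g\ne0$, repeat the following steps.*

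1. Find the least $\sigma\ge0$ with $\mathcal H+\sigma I\succeq\|g\|I$.
2. Set $y=-(\mathcal H+\sigma I)^{-1}g$ and $h=\sum_iy_ih_i$.
3. Starting from $\alpha=1$, halve $\alpha$ until $\Theta+\alpha h\succ0$ and $\ell_a(\Theta+\alpha h)\le\ell_a(\Theta)+\alpha g^Ty/4$.
4. Replace $\Theta$ by $\Theta+\alpha h$.

On the event of Theorem 3.2, the iterates remain in a compact sublevel set. Away from $\hat\Theta$, the step is a continuous strict descent direction. Each iterate outside a given neighbourhood of $\hat\Theta$ therefore lowers $\ell_a$ by at least a fixed amount, and the iterates converge to $\hat\Theta$. Near $\hat\Theta$ the Hessian is positive definite, so eventually $\sigma=0$ and $\alpha=1$, and the convergence is quadratic.
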